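# ROBUST CONFIDENCE INTERVALS FOR WAVELET VARIANCE: THE COST OF DISCARDING SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust inference for the wavelet variance commonly starts by squaring the wavelet coefficients. This paper shows that the signs lost in that step are needed to assess the error. We observe $B$ zero-mean Gaussian coefficients at one level, of which at most a known fraction $\epsilon\le\frac14$ have been replaced, and we require coverage whatever the spectrum. Any interval computed from the magnitudes of these coefficients then has length at least of order $B^{-1/4}+\epsilon^{1/2}$ for some white noise spectrum. Up to a power of $\log B$, the same bound holds somewhere in every uniform neighborhood of every continuous time series spectrum, and of every weakly coupled Markov random field spectrum. We construct an interval that attains this order. When signs are retained, the optimal order improves to $B^{-1/2}+\epsilon$. It is attained, for square integrable spectra, by an interval whose relative width is computed from the signs alone and which is valid in finite samples for every stationary Gaussian process.

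**Key words and phrases:** Contamination, Hermite expansion, Honest confidence interval, M-estimation, Minimax lower bound, Multi-taper methods, Random cluster representation.

## 1. Introduction

The wavelet variance measures how much of the variability of a time series or random field belongs to a given scale; see Percival (1995) and Percival and Walden (2000). Comparisons between scales, or between regions of an image, rest on confidence intervals for this quantity. Since the method is exploratory, these intervals should not depend on a model for the spectrum. They should also withstand some aberrant data.

Mondal and Percival (2007, 2012) take logarithms of the squared coefficients and apply an M-estimator of location. They prove a central limit theorem for Gaussian coefficients with a square integrable spectral density function (SDF), and they obtain intervals from a multi-taper estimate of the asymptotic variance. Kouamo et al. (2013) treat robust estimators at increasing scales, and Guerrier et al. (2022) develop joint inference across scales for another M-estimator. These limit theorems hold the process fixed as the sample grows. They do not say whether an interval can be *honest* (Li, 1989), meaning that it has the stated coverage for all processes at the sample size in hand.

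For a mean, uniform inference under unrestricted autocorrelation meets severe obstacles (Pötscher, 2002; Preinerstorfer and Pötscher, 2016). For independent contaminated data, optimal estimation rates are known (Chen et al., 2018), and the cost of an unknown contamination level has been studied by Luo and Gao (2024) and Wang et al. (2026). Two earlier findings are close to the mechanism used below. Efron (2007) showed that correlation can widen or narrow a Gaussian histogram. Wu and Yang (2020) showed that the common variance of a two-component Gaussian mixture has a fourth-root minimax rate.

Here we determine the cost of squaring for Gaussian coefficients at a single level. Our main result is a lower bound for all honest intervals based on their magnitudes. The bound is, up to logarithms, the square root of the usual rate, and for time series it holds near every continuous spectrum. The difficulty is that the magnitudes of dependent coefficients reveal a good deal about their relative signs. We control this information with a random cluster representation. We then construct an interval that attains the bound. Finally we show that the signs restore the usual rate, even under contamination.

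## 2.1. Wavelet Coefficients

Let $d=1$ for a time series and $d=2$ for a random field. Fix a Daubechies filter and a level, or a pair of levels if $d=2$, and let $\mathcal H$ be the squared gain function. We use only that $\mathcal H$ is a nonzero trigonometric polynomial. Filtering a process $X$ with SDF $S_X$ yields coefficients $\{Y_i\}$ with SDF $S=\mathcal HS_X$ and wavelet variance $\nu^2=\int S$, where frequency integrals are over $[-\frac12,\frac12]^d$.

Throughout, $\{Y_i\}$ is zero-mean Gaussian with $\nu^2>0$. It is observed on $\mathcal I=\{0,\ldots,N-1\}^d$, which has size $B=N^d$. Let $R$ be the correlation matrix of the observations, and put

$$\gamma_p=\Big(B^{-2}\sum_{i,i'\in\mathcal I}R_{ii'}^{\,p}\Big)^{1/p},\qquad p=2,4.$$

The mean of the $Y_i^2$ has standard error $\sqrt2\,\nu^2\gamma_2$. We always have $\gamma_2\le\gamma_4\le1$, and for a square integrable SDF

$$\gamma_4^4\le\gamma_2^2\le B^{-1}\nu^{-4}\int S^2.\tag{2.1}$$

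## 2.2. Contamination and Coverage

An *$\epsilon$-contamination* of $Y=(Y_i)_{i\in\mathcal I}$ is any random vector $\tilde Y$, arbitrarily dependent on $Y$, that differs from $Y$ in at most $\epsilon B$ places. The bound $\epsilon\in[0,\frac14]$ is known.

Let $\mathcal W$ be the class of coefficient processes obtained from stationary Gaussian processes $X$ with bounded SDFs. The limit theory of Mondal and Percival applies to each member of $\mathcal W$. The guaranteed coverage probability of an interval $\mathcal C=\mathcal C(\tilde Y)$ is

$$\mathrm{cp}_\epsilon(\mathcal C)=\inf\Pr\{\nu^2\in\mathcal C(\tilde Y)\},$$

where the infimum is over $\mathcal W$ and all $\epsilon$-contaminations. We write $|\mathcal C|$ for the length.

We call $\mathcal C$ *sign-free* if it is a function of $(|\tilde Y_i|)_{i\in\mathcal I}$, or equivalently of the array $Q_i=\log\tilde Y_i^2$. Such an interval may use the ordering of this array in any way. Multi-taper estimates, batch means and block resampling all give sign-free intervals when applied to an even function of the coefficients.

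## 3. Lower Bound for Sign-Free Intervals

**Assumption 1** *The even function $S$ satisfies one of the following.*

*(a) $S$ is a positive constant.*

*(b) $d=1$, and $S$ is continuous and nonnegative.*

*(c) $d=2$, and $1/S(f)=\sum_kq_ke^{2\pi\mathrm ik\cdot f}$ is a finite sum with $q_0>0$ and $\sum_{k\ne0}|q_k|\le q_0/10$.*

Case (a) includes the unit level Haar coefficients of a random walk. Case (b) includes the coefficients, at any level, of the AR(1) and fractionally differenced processes in the efficiency study of Mondal and Percival (2007). Case (c) describes a weakly coupled Markov field.

**Theorem 1** *Let $S$ satisfy Assumption 1, and let $0<\eta<1$. Put $\ell_B=1$ in case (a) and $\ell_B=(\log B)^{3d}$ otherwise. There are constants $c>0$ and $B_0$, depending only on $S$, $d$ and $\eta$, with the following property. For every $B\ge B_0$, every $\epsilon\in[0,\frac14]$ and every sign-free interval $\mathcal C$, there is an SDF $S'$ with $\sup|S'-S|\le\eta$ such that, for uncontaminated data with SDF $S'$,*

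$$\Pr\big\{|\mathcal C|\ge c\,(B^{-1/4}+\epsilon^{1/2})/\ell_B\big\}\ge\mathrm{cp}_\epsilon(\mathcal C)-\eta.\tag{3.1}$$

*In case (a), $S'$ can be taken constant. If $S$ vanishes wherever $\mathcal H$ does, $S'$ can be taken to be the SDF of a member of $\mathcal W$.*

The interval is thus long for clean data with a bounded spectrum, where the actual estimation error is of order $B^{-1/2}$.

To see where the exponent comes from, add to white noise a random constant with small variance $p$. For the Haar filter, this amounts to adding a random linear drift to $X$. In the magnitudes, the realized constant imitates a change of scale, with a discrepancy of order $p^2$. The discrepancy is hidden if $p^2$ is below $B^{-1/2}+\epsilon$. Yet the apparent variance, which involves the realized square of the constant, differs from $\nu^2$ by order $p$.

Under dependence a change of scale no longer suffices. The proof in Appendix A.1 shows that the constant can instead be imitated by a change in the inverse covariance at lags up to order $\log B$.

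Theorem 1 has a direct consequence for the multi-taper interval. Let $\varphi$ be a bounded nondecreasing score satisfying Assumption 1 of Mondal and Percival (2007). Let $T_N$ minimize $|\sum\varphi(Q_i-x)|$ over $x$, and let $\mu_0$ solve $\mathrm E\,\varphi(Q_i-\mu_0)=0$. Their interval for $\log\nu^2$ is centered at $T_N$ plus a constant. Its length is proportional to $(\hat A_\varphi/B)^{1/2}$, where $\hat A_\varphi$ is at most the average square of the tapered sums $J_k=\sum_i\beta_{k,i}\varphi(Q_i-T_N)$.

**Corollary 1** *Suppose a fixed number of unit-norm tapers with entries $O(B^{-1/2})$ is used, such as Slepian tapers with a fixed time-bandwidth product. Whatever its fixed nominal level, the resulting interval for $\nu^2$ has $\mathrm{cp}_0(\mathcal C)\to0$ as $B\to\infty$.*

This does not contradict the central limit theorem for $T_N$, because the unfavorable process changes with $B$.

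## 4.1. An Interval That Attains the Bound

We center our intervals at the median-type estimator. Let $\hat\nu$ be the $\lceil B/2\rceil$th smallest $|\tilde Y_i|$ divided by $\Phi^{-1}(\frac34)$, where $\Phi$ is the standard Gaussian distribution function. Define

$$\chi(\omega)=\frac1B\sum_{i\in\mathcal I}\cos(\omega\tilde Y_i),\qquad\Delta=\sup_{0\le\omega\le1/\hat\nu}\big|\chi(\sqrt2\,\omega)-\chi(\omega)^2\big|.$$

The statistic $\Delta$ measures departure from Pólya's (1923) functional equation for the Gaussian law. We show that any correlation strong enough to distort the scale also produces such a departure.

**Theorem 2** *For $0<\alpha<1$ there are constants $C_1,C_2$, depending only on $\alpha$, such that the following holds for all $B$ and all $\epsilon\le\frac14$. Let $Y$ be any zero-mean Gaussian vector with common variance $\nu^2$, and let $\tilde Y$ be any $\epsilon$-contamination. With probability at least $1-\alpha$, the sign-free interval with endpoints*

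$$\hat\nu^2\exp\{\pm C_1(\Delta+\epsilon)^{1/2}\}$$

*contains $\nu^2$ and has length at most $C_2\nu^2(\gamma_4+\epsilon^{1/2})$.*

By (2.1), Theorem 1 is therefore sharp up to a constant in case (a), and up to $\ell_B$ in the other cases. The proof is in Appendix A.2.

## 4.2. An Interval That Uses the Signs

Let $s_i=\operatorname{sign}(\tilde Y_i)$, with $\operatorname{sign}(0)=1$. Write $|k|$ for the maximum norm of a lag, and define

$$\hat c_k=\frac1B\sum_{i,\,i+k\in\mathcal I}s_is_{i+k},\qquad\hat\gamma^2=\frac1B\sum_{|k|<N}\hat c_k^{\,2}.$$

Sums of squared sample autocovariances appear in the classical interval of Percival (1995). Applying them to the signs makes them resistant to contamination. No bandwidth has to be chosen.

**Theorem 3** *(i) For $0<\alpha<1$ there are constants $C_3,C_4$, depending only on $\alpha$, such that the following holds for all $B$ and all $\epsilon\le\frac14$. Let $\{Y_i\}$ be any zero-mean stationary Gaussian process, and let $\tilde Y$ be any $\epsilon$-contamination. With probability at least $1-\alpha$, the interval with endpoints*

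$$\hat\nu^2\exp\{\pm C_3(\hat\gamma+\epsilon)\}$$

*contains $\nu^2$ and has length at most $C_4\nu^2(\gamma_2+\epsilon)$.*

*(ii) Let $S$ be bounded away from zero and infinity, and let $\eta>0$. There is a constant $c=c(S,\eta)>0$ such that any interval with $\mathrm{cp}_\epsilon(\mathcal C)\ge1-\alpha$ satisfies*

$$\Pr\{|\mathcal C|\ge c(B^{-1/2}+\epsilon)\}\ge1-2\alpha-\eta$$

*for uncontaminated data with SDF $S$.*

Part (i) requires neither ergodicity nor the existence of an SDF. For a square integrable SDF its length is of order $B^{-1/2}+\epsilon$, and part (ii) shows that this order cannot be improved. The proof is in Appendix A.3.

## 5. Discussion

For time series, no refinement of the variance estimate can give honest intervals of length $O(B^{-1/2})$ uniformly near a continuous spectrum, as long as only the squared coefficients at that level are used. The robust point estimator can be kept, however, provided the signs set the width.

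Our results concern orders of magnitude, and the constants in the proofs are too conservative for routine use. Contamination is counted among the coefficients. Theorems 2 and 3(i) cover outliers in $X$ if $\epsilon$ bounds the fraction of coefficients they touch, but the $\epsilon$ terms in the lower bounds are proved only for replacement of coefficients. The term $B^{-1/4}$ requires no contamination.

Theorem 1 does not cover procedures that combine magnitudes from several levels, nor does it cover strongly coupled random fields. In the latter case the clusters in our proof may percolate, and we do not know whether the lower bound persists.

## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive constants $c$ and $C$ may change from line to line.

### A.1. Proof of Theorem 1

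We need five lemmas. The first collects known types of Gaussian inequality; compare Arcones (1994) and Amit (1991).

**Lemma 1** *Let $Y$ be a Gaussian vector, and let all functions below be square integrable. In (ii) and (iii), suppose the covariance matrix has condition number at most $\kappa$.*

*(i) If $Y$ is centered, $U$ and $U'$ are subvectors with largest canonical correlation $\varrho$, and $F$ and $G$ are even, then $|\mathrm{cov}\{F(U),G(U')\}|\le\varrho^2\,\mathrm{sd}\,F(U)\,\mathrm{sd}\,G(U')$.*

*(ii) If $F_1,F_2,\ldots$ depend on disjoint sets of coordinates, then $\mathrm{var}\sum F_l\le\kappa\sum\mathrm{var}\,F_l$.*

*(iii) For any $F$, $\mathrm{var}\,F\le\kappa\sum_i\mathrm E\,\mathrm{var}(F\mid Y_{i'},\,i'\ne i)$.*

**Proof of Lemma 1.** Identify the $m$th Wiener chaos with the $m$th symmetric tensor power of the span of the centered coordinates. Conditioning on a subspace with orthogonal projection $\Pi$ acts there as $\Pi^{\otimes m}$ (Janson, 1997, Chapter 4).

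For (i), the two projections have a product of norm $\varrho$, and centered even functions involve only $m\ge2$.

For (ii), linear forms $x_l$ in disjoint sets of coordinates satisfy $\mathrm{var}\sum x_l\le\kappa\sum\mathrm{var}\,x_l$. This is equivalent to $\sum\Pi_l\le\kappa I$ for the corresponding projections. Hence $\sum\Pi_l^{\otimes m}\le\sum\Pi_l\otimes I\le\kappa I$, which gives the claim on each chaos.

For (iii), let $\Pi_i$ be the rank-one projection orthogonal to all coordinates except the $i$th. Unit vectors spanning these lines form a basis. Their Gram matrix is the inverse covariance matrix scaled to unit diagonal, so $\sum\Pi_i\ge I/\kappa$. Therefore $\sum_i\{I-(I-\Pi_i)^{\otimes m}\}\ge\sum_i\Pi_i\otimes I\ge I/\kappa$ for all $m\ge1$. ∎

**Lemma 2** *Let $\{Y_i\}$ be any zero-mean stationary Gaussian process whose covariance matrix on $\mathcal I$ is nonsingular. Every $\epsilon$-contamination satisfies $\Pr\{\nu^2\in\mathcal C(\tilde Y)\}\ge\mathrm{cp}_\epsilon(\mathcal C)$.*

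**Proof of Lemma 2.** Convolve the spectral measure with a Fejér kernel, multiply the resulting bounded SDF by $\mathcal H/(\mathcal H+\delta)$, and rescale to variance $\nu^2$. This gives a process $Y'$ in $\mathcal W$. Since $\mathcal H>0$ almost everywhere, its covariance matrix on $\mathcal I$ can be made arbitrarily close to that of $Y$. We can thus couple the samples so that $Y'=Y$ with probability arbitrarily close to one. Contaminate $Y'$ to $\tilde Y$ on this event, and leave it unchanged otherwise. ∎

Call $F$ *Lipschitz* if changing one coordinate changes $F$ by at most one. Call two laws on $\mathbb R^B$ *$\delta$-close* if their expectations differ by at most $\delta B^{1/2}$ for every measurable $F$ with values in $[0,1]$, and by at most $\delta B$ for every measurable Lipschitz $F$. This property is preserved by mixtures. By Lemma 1(iii), a Lipschitz function of $B$ coordinates of $Y$ satisfies

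$$\mathrm{var}\,F\le\kappa B.\tag{A.1}$$

**Lemma 3** *Two $\delta$-close laws have a coupling under which the vectors differ in more than $\epsilon B$ places with probability at most $2\delta/(B^{-1/2}+\epsilon)$.*

**Proof of Lemma 3.** A maximal coupling gives the bound $\delta B^{1/2}$. For a lower semicontinuous metric on a Polish space, the Kantorovich–Rubinstein theorem equates the least expected distance under a coupling with the largest difference in expectations of a 1-Lipschitz function (Villani, 2003, Theorem 1.14). Applying it to the Hamming metric and using Markov's inequality gives the bound $\delta/\epsilon$. Take the better of the two. ∎

We now set up the construction. In case (b), uniform approximation of $1/(S+\delta)$ by even trigonometric polynomials shows that reciprocals of positive trigonometric polynomials come arbitrarily close to $S$. After halving $\eta$, we may therefore assume in all cases that

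$$q(f)=1/S(f)=\sum_{|k|\le k_0}q_ke^{2\pi\mathrm ik\cdot f}>0,\qquad k_0\ge1.$$

Take $K=0$ in case (a). Otherwise take $K=\lceil C_0\log B\rceil$, with $C_0$ to be fixed in Lemma 4. Put

$$\Lambda=(2K+1)^d,\qquad b^2=c_1(B^{-1/4}+\epsilon^{1/2})/\Lambda^3,$$

where $c_1>0$ is small. Then $b^2\Lambda^2\le2c_1\le1$. We take $B$ so large that $b\ge1/B$, $N>16K$ and, outside case (a), $K\ge k_0$. The constants $C$ below do not depend on $c_1$, $B$ or $\epsilon$.

For $0\le w\le b^2$ define

$$D(f)=\sum_{|k|\le K}e^{2\pi\mathrm ik\cdot f},\qquad S_w=1/(q-wD).$$

Since $|wD|\le2c_1$, these SDFs are uniformly bounded away from zero and infinity, and $\sup|S_w-S|\le Cc_1$.

We work on the torus $(\mathbb Z/2N\mathbb Z)^d$, which contains $\mathcal I$, with distances in the maximum norm. For $|a|\le b$, let $\mathsf P_{a,w}$ be the law with density proportional to

$$\exp\Big(a\sum_iy_i+\frac w2\sum_{|i-i'|\le K}y_iy_{i'}\Big)\exp\Big(-\frac12\sum_{i,i'}q_{i-i'}y_iy_{i'}\Big).\tag{A.2}$$

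It is Gaussian with constant mean $aS_w(0)$, and the eigenvalues of its covariance matrix are values of $S_w$.

We use the cluster construction of Edwards and Sokal (1988); see Lupu and Werner (2016) for its application to Gaussian signs. Join distinct sites $i,i'$ by an edge if $q_{i-i'}\ne0$, and put $e_{ii'}=-q_{i-i'}y_iy_{i'}$. Given $y$, open the edges independently with probabilities $1-\exp\{-2\max(e_{ii'},0)\}$. A *cluster* is a connected component of the graph of open edges. Let $\mathcal E$ be the event that all clusters have diameter at most $K$.

**Lemma 4** *If $c_1$ is small and $C_0$ is large, then $\mathsf P_{a,w}(\mathcal E^c)\le B^{-20}$ for all large $B$, uniformly in $a$ and $w$.*

**Proof of Lemma 4.** In case (a) there are no edges.

In case (b), call a block of $2k_0$ consecutive sites *cut* if all edges between its two halves are closed. No open edge then crosses its midpoint. Given $y$, disjoint blocks are cut independently, each with probability at least $\exp(-C\sum y_i^2)$, the sum being over the block.

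Consider $m$ consecutive blocks. The means and the covariance eigenvalues are bounded, so their total sum of squares satisfies $\mathrm E\exp(c\sum y_i^2)\le C^m$. It is therefore at most $C'm$ with probability at least $1-e^{-m}$. In that event at least half the blocks have sum of squares at most $2C'$. Hence no block is cut with probability at most $e^{-m}+(1-c)^{m/2}$. Take $m=\lfloor K/(2k_0)\rfloor$ and sum over the $2N$ arcs of $K$ sites. If every such arc contains a cut block, $\mathcal E$ holds.

In case (c), consider a self-avoiding path with steps $k_1,\ldots,k_m$. An edge is open with probability at most $2|e_{ii'}|$. By the inequality of arithmetic and geometric means, the path is open with probability at most

$$\prod_{l=1}^m(2|q_{k_l}|)\ \mathrm E\Big(m^{-1}\sum_{i\in\text{path}}y_i^2\Big)^m.$$

For small $c_1$ the covariance eigenvalues are at most $1.2/q_0$. The $m$th moment of a chi-square variable with $m+1$ degrees of freedom is at most $(3m)^m$. Minkowski's inequality thus bounds the expectation by $\{Cb+(3.6/q_0)^{1/2}\}^{2m}\le(4/q_0)^m$. Summing over paths and starting sites gives $4B(0.8)^m$. On $\mathcal E^c$ there is an open self-avoiding path with $m=\lceil K/k_0\rceil$ steps, and the result follows. ∎

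The next lemma is the main step.

**Lemma 5** *If $w\ge0$ and $w+a^2\le b^2$, then the laws of $(|y_i|)_{i\in\mathcal I}$ under $\mathsf P_{a,w}$ and $\mathsf P_{0,w+a^2}$ are $Cb^4\Lambda^{9/2}$-close.*

**Proof of Lemma 5.** Let $t$ run from $0$ to $a$, put $v=w+a^2-t^2\in[0,b^2]$, and work under $\mathsf P_{t,v}$. For a bounded function $F$ of the magnitudes, differentiating (A.2) gives

$$\frac d{dt}\mathrm EF=\mathrm{cov}(F,Z),\qquad Z=\sum_iy_i-t\sum_{|i-i'|\le K}y_iy_{i'}.\tag{A.3}$$

We show that $Z$ can be replaced here by a sum of local terms of order $b^3$.

For distinct clusters $A$ and $A'$ put

$$y_A=\sum_{i\in A}y_i,\qquad y_{AA'}=\sum_{i\in A,\ i'\in A',\ |i-i'|\le K}y_iy_{i'},\qquad H_A=ty_A+v\sum_{A'\ne A}y_{AA'}.$$

In the joint density of $y$ and the edges, a closed edge contributes the factor $\exp(-|e_{ii'}|)$, and an open edge contributes a function of $y_iy_{i'}$. Reversing all signs in one cluster changes none of these factors. It affects only the first exponent in (A.2), where it replaces $H_A$ by $-H_A$.

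Let $\mathcal G$ be generated by the edges and by the values of $y$ up to such reversals. Write $G\equiv G'$ if $\mathrm E(G\mid\mathcal G)=\mathrm E(G'\mid\mathcal G)$. Averaging over the two orientations of $A$ shows that

$$G\equiv G\tanh H_A\quad\text{whenever reversing }A\text{ changes the sign of }G.\tag{A.4}$$

The event $\mathcal E$ belongs to $\mathcal G$, and on it

$$Z=\sum_A\Big(y_A-ty_A^2-t\sum_{A'\ne A}y_{AA'}\Big).$$

Three applications of (A.4) yield

$$\begin{aligned}
y_A-ty_A^2&\equiv y_A(\tanh H_A-H_A)+v\sum_{A'\ne A}y_Ay_{AA'},\\
y_{AA'}&\equiv ty_Ay_{AA'}+y_{AA'}(\tanh H_A-ty_A),\\
y_Ay_{AA'}&\equiv y_Ay_{AA'}\tanh H_{A'}.
\end{aligned}$$

Thus $Z\equiv\sum_A\zeta_A$ on $\mathcal E$, where

$$\zeta_A=y_A(\tanh H_A-H_A)+\sum_{A'\ne A}y_{AA'}\big\{(v-t^2)y_A\tanh H_{A'}-t(\tanh H_A-ty_A)\big\}.$$

For a site $i$ in cluster $A$, set $\zeta_i=\zeta_A/\#A$ if every cluster within distance $2K$ of $i$ has diameter at most $K$. Otherwise set $\zeta_i=0$. Then $\zeta_i$ depends only on the values and edges in the ball of radius $4K$ about $i$. The sum $Z'=\sum_i\zeta_i$ equals $\sum_A\zeta_A$ on $\mathcal E$.

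Let $M_i$ be the sum of $|y_{i'}|$ over that ball, and put $x=bM_i$. When $\zeta_i\ne0$, we have $|y_A|\le M_i$ and $\sum_{A'}|y_{AA'}|\le M_i^2$. Moreover $|H_A|$, and $|H_{A'}|$ for each $A'$ with $y_{AA'}\ne0$, are at most $x+x^2$. Treating $x\le1$ and $x>1$ separately gives

$$|\tanh H_{A'}|\le2x,\qquad|\tanh H_A-H_A|\le3\min(x^2,x^3),\qquad|\tanh H_A-ty_A|\le4x^2.$$

Hence $|\zeta_i|\le9b^3M_i^4$, and so $\|\zeta_i\|_4\le Cb^3\Lambda^4$.

Color the sites with at most $(16K+1)^d\le64\Lambda$ colors so that sites of one color have disjoint balls. Within a color the $\zeta_i$ are independent given $y$, and Lemma 1(ii) applies to their conditional means. The variance of their sum is therefore at most $C$ times the sum of their variances. Applying the Cauchy–Schwarz inequality across colors, we obtain

$$\mathrm{var}\,Z'\le CBb^6\Lambda^9.$$

Also $\|Z-Z'\|_4\le CB\Lambda\le CB^2$, so Lemma 4 gives

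$$\|(Z-Z')1_{\mathcal E^c}\|_2\le CB^{-3}\le Cb^3.$$

Now $F$ is $\mathcal G$-measurable and $Z\equiv Z'+(Z-Z')1_{\mathcal E^c}$. It follows from (A.3) that

$$\Big|\frac d{dt}\mathrm EF\Big|\le CB^{1/2}b^3\Lambda^{9/2}\,\mathrm{sd}\,F.$$

Integrate over $t$, using $\mathrm{sd}\,F\le1$ for functions with values in $[0,1]$ and (A.1) for Lipschitz functions. ∎

**Proof of Theorem 1.** We first pass from the torus to the lattice. For a large constant $C$,

$$S_w=C^{-1}\sum_{m\ge0}\{1-(q-wD)/C\}^m.$$

The $m$th term has degree at most $mK$ and is geometrically small. The autocovariance of $S_w$ at lag $k$ is therefore $O(e^{-c|k|/(K+1)})$. The covariance on the torus is its periodization, so on $\mathcal I$ the two covariance matrices differ by $O(Be^{-cN/(K+1)})=o(1)$ in Frobenius norm. Their eigenvalues are bounded below. By Pinsker's inequality, $\mathsf P_{a,w}$ restricted to $\mathcal I$ is uniformly within $o(1)$, in total variation, of a sample with mean $aS_w(0)$ and SDF $S_w$.

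Let $\xi$ be standard Gaussian. Put $\tau=\eta/10$, choose $z$ with $\Pr(|\xi|>z)=\tau$, and put $p=\tau b^2/z^2$. For $0\le w\le(1-\tau)b^2$, let $Y^{(w)}$ be a zero-mean Gaussian process with SDF $S_w$, plus the independent random constant $p^{1/2}S_w(0)\xi$. It is stationary and Gaussian, with variance

$$\theta(w)=\int S_w+pS_w(0)^2.$$

The second term increases with $w$. Since $\int D^2=\Lambda$,

$$\theta'(w)\ge\int DS_w^2\ge\int DS^2-Cb^2\Lambda\ge\tfrac12S(0)^2\tag{A.5}$$

for small $c_1$ and large $B$. Indeed, $\int DS^2$ is a partial Fourier sum of the smooth function $S^2$ at zero. It tends to $S(0)^2$, and it equals $S(0)^2$ in case (a).

Let $\bar\xi$ have the law of $\xi$ given $|\xi|\le z$. Substituting it for $\xi$ costs at most $\tau$ in total variation. Apply Lemma 5 with $a=p^{1/2}\bar\xi$, average over $\bar\xi$, and apply Lemma 3. Because

$$b^4\Lambda^{9/2}\le2c_1^2(B^{-1/2}+\epsilon),$$

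we can couple the magnitudes of $Y^{(w)}$ with those of a clean sample having the random SDF $S_{w+p\bar\xi^2}$. The two vectors differ in more than $\epsilon B$ places with probability at most $\tau+Cc_1^2+o(1)$.

Contaminate $Y^{(w)}$ by making these replacements whenever there are at most $\epsilon B$ of them. Write $\Pr_u$ for clean data with SDF $S_u$. Since $\mathcal C$ is sign-free, Lemma 2 gives

$$\mathrm{cp}_\epsilon(\mathcal C)\le\mathrm E_{\bar\xi}\,{\Pr}_{w+p\bar\xi^2}\{\theta(w)\in\mathcal C\}+\tau+Cc_1^2+o(1).$$

Average this over $w\in[0,(1-\tau)b^2]$ and substitute $u=w+p\bar\xi^2$. The first term on the right becomes

$$\frac1{(1-\tau)b^2}\int_0^{b^2}\mathrm E_u\,{\Pr}_{\bar\xi}\big\{0\le u-p\bar\xi^2\le(1-\tau)b^2,\ \theta(u-p\bar\xi^2)\in\mathcal C\big\}\,du,$$

where $\bar\xi$ is now independent of the data.

If $|\mathcal C|<c_2b^2$, then by (A.5) the inner event confines $\bar\xi^2$ to an interval of length $x=2c_2z^2/\{\tau S(0)^2\}$. The density of $|\bar\xi|$ is at most 2, so this has probability at most $2x^{1/2}$. Choose $c_2$ to make that at most $\tau$. We conclude that

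$$\mathrm{cp}_\epsilon(\mathcal C)\le\sup_{0\le u\le b^2}{\Pr}_u(|\mathcal C|\ge c_2b^2)+5\tau+Cc_1^2+o(1).$$

Since $\Lambda^3\le C\ell_B$, taking $c_1$ small and $B$ large proves (3.1) with $S'=S_u$ for some $u$. In case (a), $S_u$ is constant.

Finally, suppose the original $S$ vanishes wherever $\mathcal H$ does. Apply the result with $\eta/2$, and replace $S'$ by $S'\mathcal H/(\mathcal H+\delta)$, which is the SDF of a member of $\mathcal W$. As $\delta\downarrow0$, the law of the sample converges in total variation. The distance from $S$ is at most $\eta/2+\sup S\delta/(\mathcal H+\delta)$, and the last term tends to zero by Dini's theorem. ∎

**Proof of Corollary 1.** Consider white noise with variance in $[\frac12,\frac32]$. By scale equivariance, the following bounds are uniform in that variance. Monotonicity of $\varphi$ and the definition of $T_N$ give

$$\sum_i|\varphi(Q_i-T_N)-\varphi(Q_i-\mu_0)|\le2\Big|\sum_i\varphi(Q_i-\mu_0)\Big|=O_P(B^{1/2}).$$

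Hence $J_k=\sum_i\beta_{k,i}\varphi(Q_i-\mu_0)+O_P(1)=O_P(1)$. Since $T_N$ is consistent, $|\mathcal C|=O_P(B^{-1/2})$. Theorem 1 with $S=1$ and $\epsilon=0$ now gives $\limsup\mathrm{cp}_0(\mathcal C)\le\eta$ for every $\eta\in(0,\frac12]$. ∎

### A.2. Proof of Theorem 2

By equivariance we take $\nu=1$. In the next two lemmas $0<\eta<1$, the constants depend only on $\eta$, and $R$ is arbitrary.

**Lemma 6** *With probability at least $1-\eta$, we have $C^{-1}\le\hat\nu\le C$ and $|\log\hat\nu^2|\le C(\gamma_2+\epsilon)$.*

**Proof of Lemma 6.** Let $F_B$ be the empirical distribution function of the clean $|Y_i|$. Put $F(x)=2\Phi(x)-1$ and $\hat m=\hat\nu\,\Phi^{-1}(\frac34)$. Then $\hat m\le x$ implies $F_B(x)\ge\frac12-\epsilon$, while $\hat m>x$ implies $F_B(x)\le\frac12+\epsilon$. By Markov's inequality these events have probabilities at most $4F(x)$ and $4\{1-F(x)\}$. This gives the first claim with probability at least $1-\eta/2$.

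Put $\delta=\epsilon+\gamma_2\eta^{-1/2}$. If $\delta>\frac14$, the second claim follows from the first. Otherwise use $\mathrm{var}\,F_B(x)\le\gamma_2^2/4$, which follows from Lemma 1(i). By Chebyshev's inequality, $\hat m$ lies between $F^{-1}(\frac12-\delta)$ and $F^{-1}(\frac12+\delta)$ with probability at least $1-\eta/2$. Since $\log F^{-1}$ has a bounded derivative on $[\frac14,\frac34]$, the second claim follows. ∎

**Lemma 7** *With probability at least $1-\eta$, we have $c(\gamma_4^2+\epsilon)\le\Delta+\epsilon\le C(\gamma_4^2+\epsilon)$.*

**Proof of Lemma 7.** Let $\chi_0$ be $\chi$ computed from the clean data, and put $V(\omega)=\chi_0(\sqrt2\omega)-\chi_0(\omega)^2$. Contamination changes this expression by at most $6\epsilon$.

Let $P_m$ be the monic Hermite polynomials, and put $g_k=B^{-1}\sum_iP_{2k}(Y_i)/(2k)!$. For $k\ge1$,

$$\|g_k\|_2^2=B^{-2}\sum_{i,i'}R_{ii'}^{2k}/(2k)!.$$

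Thus $\|g_k\|_2\le\gamma_4/k!$ for $k\ge1$, and $\|g_k\|_2\le\gamma_4^2/k!$ for $k\ge2$. The Hermite generating function gives $\chi_0(\omega)=e^{-\omega^2/2}\sum_{k\ge0}(-\omega^2)^kg_k$. Hence

$$e^{\omega^2}V(\omega)=\sum_{k\ge2}(-\omega^2)^k\pi_k,\qquad\pi_k=(2^k-2)g_k-\sum_{l=1}^{k-1}g_lg_{k-l},\tag{A.6}$$

and $\mathrm E|\pi_k|\le2^{k+1}\gamma_4^2/k!$.

The leading coefficient $\pi_2=2g_2-g_1^2$ has mean $-\gamma_2^2/2$. A centered Gaussian quadratic form has kurtosis at most 15, so $\|g_1^2\|_2\le2\gamma_2^2\le4\|\pi_2\|_2$. Consequently

$$\gamma_4^2/\sqrt6=\|2g_2\|_2\le5\|\pi_2\|_2.$$

The inequality of Carbery and Wright (2001, Theorem 8) gives $\Pr(|\pi|\le t\|\pi\|_2)\le Ct^{1/4}$ for any nonzero polynomial $\pi$ of degree at most four in a standard Gaussian vector, with $C$ absolute. Combine it with Lemma 6 and Markov's inequality. There are constants $\Omega\ge1$, $c$ and $C$ such that, with probability at least $1-\eta$,

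$$\Omega^{-1}\le\hat\nu\le\Omega,\qquad|\pi_2|\ge c\gamma_4^2,\qquad\sum_{k\ge2}\Omega^{2k}|\pi_k|\le C\gamma_4^2.$$

On this event (A.6) gives $\Delta\le C\gamma_4^2+6\epsilon$. Fix $\omega_0\in(0,1/\Omega]$ with $C\omega_0^2\le c/2$. The term $k=2$ then dominates (A.6), so

$$\Delta+6\epsilon\ge|V(\omega_0)|\ge\tfrac12e^{-1}\omega_0^4\,c\gamma_4^2.$$

The two bounds prove the lemma. ∎

**Proof of Theorem 2.** Apply Lemmas 6 and 7 with $\eta=\alpha/2$. On the resulting event

$$|\log\hat\nu^2|\le C(\gamma_4+\epsilon^{1/2})\le C_1(\Delta+\epsilon)^{1/2},$$

which gives coverage. Since $\Delta\le2$ and $\hat\nu\le C$, the length is at most $C(\Delta+\epsilon)^{1/2}\le C_2(\gamma_4+\epsilon^{1/2})$. ∎

### A.3. Proof of Theorem 3

We must show that $\hat\gamma$ is rarely much smaller than $\gamma_2$. It need not be concentrated, and it is not a polynomial, so we use convexity.

**Lemma 8** *For each $\eta\in(0,1)$ there is a constant $c>0$ such that, for every correlation matrix $R$ of any size, the signs $s$ of $Y\sim N(0,R)$ satisfy*

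$$\Pr(s^{\mathsf T}Rs\ge c\operatorname{tr}R^2)\ge1-\eta.$$

**Proof of Lemma 8.** Write $Y=R^{1/2}G$ with $G$ standard Gaussian, and put $T=\|R\|_F$. The function $\Psi(x)=\sum_i|(R^{1/2}x)_i|$ is convex, with subgradient $R^{1/2}s$ at $G$. Thus, for any vector $v$,

$$W:=\Psi(G)-\Psi(G-v)\le(s^{\mathsf T}Rs)^{1/2}\|v\|.\tag{A.7}$$

Put $M=48\eta^{-1/2}$, and let $\vartheta>0$ be a small constant depending only on $\eta$. We will choose $v$ so that $\mathrm E\|v\|^2\le1/(4\vartheta^2)$, and so that $W\ge cT$ with probability at least $1-\eta/2$. Markov's inequality and (A.7) then prove the lemma.

Let $\Gamma$ be obtained from $R$ by replacing each eigenvalue $\lambda$ with $\min\{1,\lambda/(\vartheta T)\}$. Then $\operatorname{tr}\Gamma^2\le\vartheta^{-2}$. Put $m=\operatorname{tr}(\Gamma R)$.

*Case 1: $m\ge MT$.* Take $v=\Gamma G/2$. The vector $R^{1/2}(G-v)$ has covariance $R(I-\Gamma/2)^2$. This matrix has Frobenius norm at most $T$ and diagonal entries $\sigma_i^2\in[\frac14,1]$. Hence

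$$\mathrm EW=(2/\pi)^{1/2}\sum_i(1-\sigma_i)\ge(2\pi)^{-1/2}\operatorname{tr}\{R(\Gamma-\Gamma^2/4)\}\ge m/4.$$

Lemma 1(i) gives $\mathrm{sd}\,\Psi(G)\le T$ and $\mathrm{sd}\,\Psi(G-v)\le2T$. By Chebyshev's inequality, $\Pr(W<m/8)\le(24/M)^2=\eta/4$.

*Case 2: $m<MT$.* Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalues at least $\vartheta T$. Its rank is at most $\vartheta^{-2}$. Take $v=\Pi G/2$, and put $R_1=R\Pi$, $R_2=R-R_1$ and $\beta=(\vartheta M)^{1/2}$. Then

$$\|R_2\|_F^2\le\vartheta Tm\le\beta^2T^2.$$

If $\beta\le\frac12$, it follows that $\operatorname{tr}R_1\ge\|R_1\|_F\ge T/2$.

The vectors $U=R^{1/2}\Pi G$ and $V=Y-U$ are independent, and

$$W=\sum_i\big(|U_i+V_i|-|U_i/2+V_i|\big).$$

Since $\mathrm{var}\,V_i\le1$, the even function $x\mapsto\mathrm E|x+V_i|$ has derivative $\Pr(|V_i|\le x)\ge\frac12\min(x,1)$ for $x>0$. Therefore

$$\mathrm E(W\mid\Pi G)\ge\tfrac18\sum_i\min(U_i^2,|U_i|).$$

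Put $u_i^2=\mathrm{var}\,U_i\le1$ and $t=\eta/8$. The sum $\sum u_i^21_{\{|U_i|<tu_i\}}$ has mean at most $t\operatorname{tr}R_1$. With probability at least $1-\eta/4$ it is at most $\frac12\operatorname{tr}R_1$, and then $\mathrm E(W\mid\Pi G)\ge t^2T/32$.

Let $s'$ be the signs of $U/2+V$. This vector has covariance $R_1/4+R_2$ and variances at least $\frac14$, so its correlation matrix has Frobenius norm at most $4T$. Signs of Gaussian variables with correlation $r$ have correlation $(2/\pi)\arcsin r$, whose modulus is at most $|r|$. The Cauchy–Schwarz inequality thus gives

$$\mathrm E\,s^{\mathsf T}R_2s\le\beta T^2,\qquad\mathrm E\,s'^{\mathsf T}R_2s'\le4\beta T^2.$$

By the Gaussian Poincaré inequality in the variables $(I-\Pi)G$,

$$\mathrm E\,\mathrm{var}(W\mid\Pi G)\le\mathrm E\,(s-s')^{\mathsf T}R_2(s-s')\le9\beta T^2.$$

Choose $\vartheta$ so that $9\beta(64/t^2)^2\le\eta/4$, which also ensures $\beta\le\frac12$. Then $W\ge t^2T/64$ with probability at least $1-\eta/2$. ∎

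**Proof of Theorem 3.** For (i), take $\nu=1$ and let $r_k$ be the autocorrelations. A cube of side $2N$ is the union of $2^d$ translates of $\mathcal I$. The variance of $\sum Y_i^2$ over it is therefore at most $4^d\cdot2B^2\gamma_2^2$. Each lag with $|k|<N$ occurs in that cube at least $B$ times, so

$$\sum_{|k|<N}r_k^2\le16B\gamma_2^2.\tag{A.8}$$

Suppose first that the data are clean. By (A.8) and the Cauchy–Schwarz inequality,

$$s^{\mathsf T}Rs=B\sum_{|k|<N}r_k\hat c_k\le4B^2\gamma_2\hat\gamma.$$

Since $\operatorname{tr}R^2=B^2\gamma_2^2$, Lemma 8 gives $\hat\gamma\ge c\gamma_2$ with probability at least $1-\alpha/3$.

For the reverse bound, note that $\hat c_k^2\le4r_k^2$ if $|r_k|>\frac12$. Suppose then that $|r_k|\le\frac12$. The product $s_is_{i+k}$ is an even function of $(Y_i,Y_{i+k})$, a pair whose covariance matrix is at least $I/2$. The squared canonical correlation of two such pairs is at most four times the sum of their four squared cross-correlations. Lemma 1(i) therefore gives $\mathrm{var}\,\hat c_k\le16\gamma_2^2$. Also $|\mathrm E\hat c_k|\le|r_k|$.

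There are at most $4B$ lags, so (A.8) yields $\mathrm E\hat\gamma^2\le128\gamma_2^2$. Hence $\hat\gamma\le C\gamma_2$ with probability at least $1-\alpha/3$.

Contamination changes each $\hat c_k$ by at most $4\epsilon$, and so changes $\hat\gamma$ by at most $8\epsilon$. With probability at least $1-2\alpha/3$, we thus have

$$c(\gamma_2+\epsilon)\le\hat\gamma+\epsilon\le C(\gamma_2+\epsilon).$$

Lemma 6 with $\eta=\alpha/3$, together with $\hat\gamma\le2$, now gives both coverage and the bound on length.

For (ii), consider the SDFs $e^tS$. Their covariance matrices have a common bound on the condition number, and the score with respect to $t$ has variance $B/2$. By (A.1), samples from $S$ and $e^tS$ are $Ct$-close. Take $t=c(B^{-1/2}+\epsilon)$ with $c$ small. By Lemma 3, an $\epsilon$-contamination of the second sample equals the first with probability at least $1-\eta$. Lemma 2 then shows that, under $S$, the interval contains both $\nu^2$ and $e^t\nu^2$ with probability at least $1-2\alpha-\eta$. Its length is then at least $t\nu^2$. ∎
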